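# A Randomized Section Scheme for Linear Programming: Breaking the Quadratic Barrier with a Low-Dimensional Boundary Oracle

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We minimize a linear function over a polytope in $\mathbb R^n$ that has $m$ unknown constraints and lies between two known balls. The polytope is accessed through exact sections by $k$-dimensional affine subspaces, and only oracle calls are counted. The case $k=1$ is the usual boundary oracle. We prove that $n^{1.71}$ sections of dimension $O(\ln m)$ suffice for every such polytope, up to factors polylogarithmic in $m$, in the ratio of the radii, and in the inverse accuracy. If the constraints are in quantitative general position, which a small random perturbation ensures, then $n^{7/4}$ planar sections suffice, again up to polylogarithmic factors. In contrast, every randomized algorithm needs $\Omega(n^2/\ln^4 n)$ chords, even for $O(n^2)$ constraints in general position. The method solves the problem on a random $d$-dimensional section through the current center and cuts with the constraints that are active at the solution. One such step is worth $\Omega(\sqrt{d/\ln m})$ central cuts, and all its constraints can be recovered at nearly the price of one.**

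## I. INTRODUCTION

Dabbene, Shcherbakov and Polyak [4] proposed a randomized cutting plane scheme that explores the feasible set through a *boundary oracle*, which returns the endpoints of a chord. In its ideal form, the scheme draws $N$ random points and cuts through the best one. This reduces the number of steps by a factor of $\ln(N+1)$. For linear matrix inequalities the oracle comes from the $D$-decomposition technique [12], which describes planar sections as well as chords.

Two questions arise. Can many random directions save more than a logarithmic factor? Can a few more dimensions in the oracle change the exponent of the complexity? We answer both positively for the problem

$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X\doteq\{x\in\mathbb R^n: g_i^\top x\le1,\ i=1,\dots,m\}.\tag{1}$$

Here $n\ge2$, $|c|=1$ in the Euclidean norm, and $B(0,1)\subset\mathcal X\subset B(0,R)$. The algorithm knows $c$, $m$ and $R$, but not the distinct vectors $g_i$, which we call *rows*.

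*Assumption 1 (Section Oracle):* Given $x_0\in\mathbb R^n$ and $V\in\mathbb R^{n\times k}$, a call of dimension $k$ returns the set $\{w\in\mathbb R^k:x_0+Vw\in\mathcal X\}$. Its facets carry no labels. Answers are exact, and computation between calls is free.

For general convex bodies, $\widetilde O(n^2)$ membership tests suffice [10], where the tilde hides logarithmic factors. Nearly quadratic lower bounds were recently proved by Kerger [9] for deterministic algorithms with exact function values, and by Vempala [16] for randomized algorithms with membership tests. Reading each separating hyperplane about $k$ coordinates at a time leads to $\widetilde O(n^2/k)$ section calls. We know of no better earlier bound. Sections have also been used to reconstruct polytopes in low dimension [5].

Section II recalls the center-of-gravity method in the form we need. Section III introduces the Random Section Cutting (RSC) algorithm under an abstract subproblem oracle. It uses the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [14]. Small random subproblems are also the basis of Clarkson's algorithm [3], which samples constraints, whereas we sample directions.

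Section IV shows that sections of dimension $d$ reduce the number of steps by a factor of order $\sqrt{d/\ln m}$. The probabilistic tool is Gordon's theorem [6]. Gaussian width arguments of this kind are familiar from the sketching of convex programs [11].

Section V contains the main results. Up to polylogarithmic factors, $n^{1.71}$ calls of dimension $O(\ln m)$ solve every instance of (1) (Theorem 2), and $n^{7/4}$ planar calls solve every instance in quantitative general position (Theorem 3).

Section VI shows that chords do not achieve this (Theorem 4). That bound is in the spirit of [9], [16]. We include it because the comparison requires randomized algorithms, exact chords and general position simultaneously.

## II. THE CENTER OF GRAVITY ALGORITHM WITH PLANAR SECTIONS

Let $f(x)\doteq\max_i g_i^\top x$ be the gauge of $\mathcal X$. Then $|g_i|\le1$ and $|x|/R\le f(x)\le|x|$. A call with $x_0=0$ determines the function $w\mapsto f(Vw)$. This is the support function of $\operatorname{conv}\{V^\top g_i\}$, so the call determines that polytope too.

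A point $x$ is a *witness* of $g_i$ if $g_i$ is the only row attaining $f(x)$. Almost every point is a witness of some row. Since $f$ is linear near a witness, the planar call $V=[x\ \ u]$ reveals $g_i^\top u$, for any chosen $u$.

Problem (1) reduces to minimizing $f$ on the hyperplane $c^\top x=-1$. The minimum satisfies $f^*\ge1/R$, and the value of (1) is $-1/f^*$. Thus, if $y$ lies on this hyperplane and $f(y)\le f^*+\varepsilon/R^2$, then $y/f(y)$ is feasible and within $\varepsilon$ of optimal.

For the recursion we need a slightly more general task. Let $W\subset\mathbb R^n$ be a linear subspace with orthogonal projector $P_W$. Let $H\subset W$ be an affine subspace of dimension $h\ge1$, and put $r(H)\doteq R(\operatorname{dist}(0,H)+1)+1$.

*Definition 1:* For $0<\varepsilon\le1$, an *$\varepsilon$-solution of $(W,H)$* consists of a point $y\in H$ and finitely many vectors $\tilde g_j\in W$ such that, for some indices $i_j$,

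$$|\tilde g_j-P_Wg_{i_j}|\le\varepsilon,\qquad \max_j g_{i_j}^\top x\ge f(y)-\varepsilon\quad\text{for all }x\in H,\ |x|\le r(H).$$

Every $x\in H$ with $f(x)\le\min_Hf+1$ has $|x|\le r(H)-1$. Hence an $\varepsilon$-solution satisfies $f(y)\le\min_Hf+\varepsilon$ and $|y|\le r(H)-1$.

Write $r=r(H)$ and $\eta=\varepsilon/4$. Our algorithms keep a list of vectors, initially empty, and the best point of $H$ evaluated so far, initially the point nearest the origin. If $t$ is the value of $f$ at that point, the *localizer* is

$$Q\doteq\{x\in H:\ |x|\le r,\ \ \tilde g^\top x\le t-\eta\ \text{ for all listed }\tilde g\}.$$

The *Stopping Rule* is that $Q$ contains no $h$-dimensional ball of radius $\eta$.

*Lemma 1 (Stopping Rule):* Suppose every listed vector is within $\eta/r$ of some $P_Wg_i$. When the Stopping Rule holds, the best point and the list form an $\varepsilon$-solution.

**Proof.** Otherwise some $x\in H\cap B(0,r)$ has $g_{i_j}^\top x<t-4\eta$ for all $j$. The set $H\cap B(0,r)$ is a ball of radius at least one, so it contains a ball of radius $\eta$ that contains $x$. On this small ball, every listed vector takes values below $t-4\eta+2\eta+\eta$. Hence the ball lies in $Q$, a contradiction. □

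**Algorithm 1** Center of gravity algorithm

1. Compute the center of gravity $z$ of $Q$. Evaluate $f(z)$ and update the best point.
2. Draw a uniform point of $B(z,\eta/4)\subset\mathbb R^n$. Almost surely it is a witness of a row $g_i$.
3. Read $P_Wg_i$ with $\dim W$ planar calls and add it to the list.
4. Check the Stopping Rule; go to 1.

We have $g_i^\top z\ge f(z)-\eta/2>t-\eta$, so the new localizer excludes $z$. By Grünbaum's theorem [7], its volume is at most $1-1/e$ times the previous one. This proves the next lemma.

*Lemma 2 (Quadratic bound):* Almost surely, Algorithm 1 finds an $\varepsilon$-solution with $O((\dim W)^2\ln(4r/\varepsilon))$ planar calls. Each listed vector equals some $P_Wg_i$ exactly and comes with a witness of $g_i$.

## III. A RANDOM SECTION CUTTING ALGORITHM

Fix $(W,H)$. To lighten notation, identify $W$ with $\mathbb R^N$ and write $g_i$ for $P_Wg_i$. We first assume that low-dimensional restrictions can be solved, with their active rows reported in full.

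*Assumption 2 (Subproblem Oracle):* Let $z\in H$ with $|z|\le r$, let $U$ be a nonzero linear subspace parallel to $H$, and let $0<\omega\le1$. A call $\mathsf{SUB}(z,U,\omega)$ returns a point $y\in z+U$ and finitely many vectors, each within $\omega$ of a row. Some convex combination $g$ of these rows satisfies

$$g^\top z\ge f(y)-\omega,\qquad |P_Ug|\le\omega.\tag{2}$$

For instance, a minimizer of $f$ on $z+U$, together with its active rows, is a valid answer.

Given an integer $a\ge1$, put

$$\ell\doteq\ln(2m),\qquad d\doteq\lceil2200\,a^2\ell\rceil,\qquad \omega\doteq\frac{\eta}{20\,a\,r\sqrt{hd}}.\tag{3}$$

**Algorithm 2** RSC algorithm

1. Find the maximum volume ellipsoid $\mathcal E=\{z+Tw:w\in\mathbb R^h,\ |w|\le1\}$ contained in $Q$.
2. Draw an $h\times d$ standard Gaussian matrix $\Xi$, and let $U$ be the range of $T\Xi$.
3. Call $\mathsf{SUB}(z,U,\omega)$. Update the best point with $y$, and add all returned vectors to the list.
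4. Check the Stopping Rule; go to 1.

In [4], the random samples are themselves the candidates for the next cut. Here they span a section, and the cut is determined by the best point of the whole section.

## IV. PROBABILISTIC ANALYSIS OF RSC

We use Gordon's theorem [6] in the following form. Let $\mathcal C$ be a closed set of unit vectors, and let $w(\mathcal C)=\mathbb E\max_{u\in\mathcal C}\xi^\top u$ with $\xi$ standard Gaussian. If $\Xi$ has $d$ independent standard Gaussian columns, then for $s>0$,

$$\mathbb P\Big\{\min_{u\in\mathcal C}|\Xi^\top u|<\sqrt{d-1}-w(\mathcal C)-s\Big\}\le e^{-s^2/2}.\tag{4}$$

Recall also that $\mathbb E\max_{i\le m}|\xi^\top u_i|\le\sqrt{2\ell}$ whenever all $|u_i|\le1$.

### A. Single step analysis

An inscribed ellipsoid of nearly maximal volume has its center close to that of the maximal one, and it is thin in only a few directions.

*Lemma 3 (Large inscribed ellipsoids):* Let the unit ball be the maximum volume ellipsoid in a convex body of $\mathbb R^h$. Suppose the body also contains $\{\mu+Aw:|w|\le1\}$, where $A\succ0$, $\det A\ge e^{-a}$ and $a\ge1$. Then:

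(i) $|\mu|\le4a$.

(ii) For any $v_1,\dots,v_m\in\mathbb R^h$, there is a subspace $E$, spanned by at most $a$ of them, such that $\operatorname{dist}(v_i,E)\le e^2|Av_i|$ for all $i$.

**Proof.** By John's theorem [8], there are unit vectors $u_j$ and weights $\pi_j>0$ such that $u_j^\top x\le1$ on the body, $\sum\pi_ju_j=0$, and $\sum\pi_ju_ju_j^\top=I$. Hence $b_j\doteq1-u_j^\top\mu-u_j^\top Au_j\ge0$.

Let $\kappa_l$ be the eigenvalues of $A$, and let $\varphi(\kappa)=\kappa-1-\ln\kappa\ge0$. Since $\sum\pi_jb_j=h-\operatorname{tr}A$,

$$\sum_j\pi_jb_j+\sum_l\varphi(\kappa_l)=-\ln\det A\le a.\tag{5}$$

From $\varphi(\kappa)\ge\kappa/2-1$ we get $\kappa_l\le4a$. The inequality $\varphi(\kappa)\ge(\kappa-1)^2/(2\max\{1,\kappa\})$ then gives $\|I-A\|_F^2\le8a^2$. Now

$$\mu=\sum_j\pi_j\big(u_j^\top(I-A)u_j\big)u_j-\sum_j\pi_jb_ju_j.$$

By Cauchy–Schwarz, the first sum has norm at most $(\sum\pi_j|(I-A)u_j|^2)^{1/2}=\|I-A\|_F$. The second has norm at most $a$. This proves (i).

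For (ii), start with $E=\{0\}$ and keep adjoining a vector that violates the inequality. Suppose $p\ge1$ vectors have been adjoined. By Hadamard's inequality, $A$ multiplies the volume of their parallelepiped by less than $e^{-2p}$. On the other hand, this factor is at least the product of the $p$ smallest eigenvalues of $A$. By (5) and $-\ln\kappa\le1+\varphi(\kappa)$, that product is at least $e^{-p-a}$. Hence $p<a$. □

*Lemma 4 (Single step analysis of RSC):* With probability at least $1/2$ over $\Xi$, the following holds for every valid answer of $\mathsf{SUB}$: each ellipsoid in the new localizer has volume less than $e^{-a}\operatorname{vol}\mathcal E$.

**Proof.** Put $v_i=T^\top g_i$. Consider a subspace $E$ spanned by at most $a$ of the $v_i$. Let $\hat v_i$ be the unit vector along $P_{E^\perp}v_i$, or zero if this projection vanishes. Define

$$\mathcal C_E=\big\{u:\ |u|=1,\ P_{E^\perp}u\in30a\operatorname{conv}\{\pm\hat v_i\}\big\}.$$

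Then $w(\mathcal C_E)\le\sqrt a+30a\sqrt{2\ell}$. There are at most $e^{a\ell}$ such subspaces. Apply (4) with $s=2\sqrt{a\ell}$, take a union bound, and apply Markov's inequality to $\|\Xi\|_F^2$. By the choice of $d$, with probability at least $1/2$,

$$|\Xi^\top u|\ge1\ \text{ for all }u\in\bigcup_E\mathcal C_E,\qquad\|\Xi\|\le2\sqrt{hd}.\tag{6}$$

Assume (6), and suppose the new localizer contains $\{z+T(\mu+Aw):|w|\le1\}$ with $A\succ0$ and $\det A\ge e^{-a}$. Every row $g_i$ represented in the answer satisfies

$$g_i^\top z+v_i^\top\mu+|Av_i|\le f(y)-\eta+\omega r.$$

Let $g=\sum\lambda_ig_i$ be the combination in (2), and let $v=T^\top g$. Average the last inequality with the weights $\lambda_i$. Using (2), Lemma 3(i) and $\omega(1+r)\le\eta/2$, we obtain

$$\sum_i\lambda_i|Av_i|+\frac\eta2\le4a|v|.\tag{7}$$

For the subspace $E$ of Lemma 3(ii), this gives $\sum\lambda_i\operatorname{dist}(v_i,E)\le4e^2a|v|\le30a|v|$. Thus $v/|v|\in\mathcal C_E$, and (6) and (7) yield $|\Xi^\top v|\ge|v|\ge\eta/(8a)$.

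However, $\|T\|\le r$, so

$$|\Xi^\top v|=|(T\Xi)^\top P_Ug|\le2r\sqrt{hd}\,\omega=\frac{\eta}{10a}.$$

This is a contradiction. □

### B. Overall analysis of RSC

*Theorem 1 (Behavior of RSC):* Under Assumption 2, with probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-solution after

$$O\Big(\frac ha\ln\frac{4r}{\varepsilon}+\ln\frac2\delta\Big)$$

steps, where $a=\Theta(\sqrt{d/\ln m})$ by (3).

**Proof.** The localizers are nested. Until the algorithm stops, the volume of $\mathcal E$ lies between those of the balls of radii $\eta$ and $r$. Hence the event of Lemma 4 occurs at most $1+(h/a)\ln(r/\eta)$ times. Its conditional probability is at least $1/2$ at each step, so a Chernoff bound gives the number of steps. Lemma 1 gives correctness. □

## V. IMPLEMENTATION OF RSC WITH A SECTION ORACLE

A subproblem may have about $d$ active rows. Reading them one at a time would cost $dN$ calls and cancel the gain. We show how to read them all with $\widetilde O(N)$ calls, plus work in dimension $\widetilde O(d)$.

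### A. Nearly active rows

Fix a call $\mathsf{SUB}(z,U,\omega)$ with $\dim U\le d$, and a failure level $\delta\in(0,1)$. Put

$$\sigma=\frac\omega4\sqrt{\frac\delta N},\qquad\theta=\frac{6m}\sigma,\qquad D=R(r+2)+r+2.$$

Draw a standard Gaussian $\xi\in\mathbb R^N$ and consider the shifted section $G\doteq z+U+\sigma\xi$. With probability at least $1-\delta$ we have $|\sigma\xi|\le\omega/4$. Otherwise we declare failure.

When this bound holds, $r(G)\le D$, and the point $y_1$ of any solution on $G$ in the sense of Definition 1 satisfies

$$f(y_1)\le|y_1|\le D,\qquad|y_1-z-\sigma\xi|\le D.\tag{8}$$

Write $\Delta_i\doteq f(y_1)-g_i^\top y_1\ge0$ for the *slack* of row $i$ at $y_1$.

*Lemma 5 (Extracting an answer):* Let $|\sigma\xi|\le\omega/4$ and $0<\rho\le\omega/(8D)$, and let $y_1\in G$ satisfy (8). Suppose a set $I$ of rows satisfies

$$\max_{i\in I}g_i^\top x\ge f(y_1)-\rho^2\quad\text{for all }x\in G,\ |x-y_1|\le1.$$

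Then (2) holds for $y=y_1-\sigma\xi$ and some convex combination of the rows $i\in I$ with $\Delta_i\le\rho$.

**Proof.** The minimax theorem gives convex weights on $I$ with $\sum\lambda_i\Delta_i+|P_U\sum\lambda_ig_i|\le\rho^2$. The rows with $\Delta_i>\rho$ carry weight at most $\rho$. Delete them and renormalize. The resulting combination $g$ has $|P_Ug|\le(\rho^2+\rho)/(1-\rho)\le3\rho\le\omega$. Moreover,

$$g^\top z\ge f(y_1)-\rho-\omega/4-3\rho D\ge f(y)-\omega.\qquad\square$$

Given $\rho\in(0,1)$, call $i_1,\dots,i_q$ a *$\rho$-chain at $y_1$* if

$$\operatorname{dist}\big(g_{i_j},\operatorname{span}\{g_{i_1},\dots,g_{i_{j-1}}\}\big)>\theta(\rho+\Delta_{i_j})\quad\text{for all }j.\tag{9}$$

A chain consists of rows that are far from dependent, compared with their slacks. The random shift rules out long chains, however degenerate the polytope is.

*Lemma 6 (No long chains):* With probability at least $1-\delta$, no $y_1\in G$ satisfying (8) has a $\rho$-chain of length

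$$q(\rho)\doteq\big\lceil(d+1)\log_2(3D/\rho)+\log_2(1/\delta)\big\rceil.$$

**Proof.** Take $\rho$-nets of $U\cap B(0,D)$ and of $[0,D]$. Their product has at most $(3D/\rho)^{d+1}$ elements. Fix $q=q(\rho)$ indices, and let $\chi_j$ be the distances on the left of (9). If these indices form a chain at some $y_1$, then all $\chi_j>0$, and some pair $(u,t)$ in the product satisfies

$$|g_{i_j}^\top(z+u+\sigma\xi)-t|\le\Delta_{i_j}+2\rho\le3\chi_j/\theta\quad\text{for all }j.$$

Given the previous inner products, $\sigma g_{i_j}^\top\xi$ is Gaussian with standard deviation $\sigma\chi_j$. For a fixed pair, each of these inequalities therefore has conditional probability at most $3/(\theta\sigma)=1/(2m)$. A union bound gives $(3D/\rho)^{d+1}m^q(2m)^{-q}\le\delta$. □

### B. Sections of logarithmic dimension

A random section need not show any prescribed row. Repeated sections nevertheless show enough rows to span all the nearly active ones approximately.

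*Lemma 7 (Spanning the nearly active rows):* Given $y_1$ and $\rho\in(0,1)$, one can use $O(N\ln(2/(\rho\delta)))$ calls of dimension at most $60\ell$ to compute a subspace $F$ spanned by a $\rho$-chain at $y_1$. With probability at least $1-\delta$,

$$\operatorname{dist}(g_i,F)\le3\theta(\rho+\Delta_i)\quad\text{for all }i.\tag{10}$$

**Proof.** Start with $F=\{0\}$ and repeat the following trial. Let $P=P_{F^\perp}$, and let $\Gamma$ be an $N\times\lceil56\ell\rceil$ standard Gaussian matrix. The call $V=[y_1\ \ P\Gamma]$ reveals the polytope

$$\Pi=\operatorname{conv}\{(g_i^\top y_1,\ \Gamma^\top Pg_i)\}.$$

Call a row *visible* if it maps to a vertex of $\Pi$. Almost surely, rows mapping to the same vertex have the same $Pg_i$. Append the column $Pe_l$ to $V$, where $e_l$ is a coordinate vector. The new polytope then has a single point above each vertex of $\Pi$, and its last coordinate is $e_l^\top Pg_i$. Thus $N$ further calls reveal $Pg_i$ for all visible rows simultaneously. Their slacks are known from $\Pi$.

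Put $s_i=\rho+\Delta_i$. While some visible row has distance greater than $\theta s_i$ from the current subspace, adjoin it. This requires only $Pg_i$, and it extends the chain. Let $F'$ be the resulting subspace.

To analyze the trial, put $p_i=Pg_i/s_i$ and $\kappa=\max_i|p_i|$. We may assume $\kappa>0$. Express the image of any row $i$ as a convex combination of vertices of $\Pi$, with weights $\lambda_j$. The first coordinate gives $s_i=\sum\lambda_js_j$, so the numbers $\lambda_j'=\lambda_js_j/s_i$ are also convex weights. The other coordinates give

$$p_i-\sum_j\lambda_j'p_j\in\ker\Gamma^\top\cap2\operatorname{conv}\{\pm p_1,\dots,\pm p_m\}.$$

The unit vectors in $(4/\kappa)\operatorname{conv}\{\pm p_i\}$ have Gaussian width at most $4\sqrt{2\ell}$. By (4) with $s=2$, the kernel avoids them with probability at least $1/2$. In that case all the displayed differences have norm at most $\kappa/2$, and hence

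$$\max_i\frac{\operatorname{dist}(g_i,F')}{s_i}\le\theta+\frac\kappa2.$$

Initially $\kappa\le1/\rho$, and $\kappa$ never increases. After $\lceil\log_2(1/\rho)\rceil$ successful trials, $\kappa\le2\theta+1\le3\theta$. A Chernoff bound completes the proof. □

Set $\rho=\omega/(13\theta D)$ and $\varepsilon'=\rho^2/(2D)$.

**Algorithm 3** Implementation of $\mathsf{SUB}(z,U,\omega)$

1. Draw $G$. Compute an $\varepsilon'$-solution of $(\operatorname{span}G,G)$, and let $y_1$ be its point.
2. Compute $F$ by Lemma 7. Declare failure if $\dim F\ge q(\rho)$.
3. Compute an $\varepsilon'$-solution of $(W',G)$, where $W'=\operatorname{span}(G\cup F)$.
4. Return $y_1-\sigma\xi$ and those vectors $\tilde g$ from line 3 that satisfy $f(y_1)-\tilde g^\top y_1\le2\rho$.

*Lemma 8 (Correctness of Algorithm 3):* If lines 1 and 3 each use a solver with failure probability at most $\delta$, then Algorithm 3 returns a valid answer with probability at least $1-5\delta$. Both subproblems lie in spaces of dimension at most $d+1+q(\rho)$.

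**Proof.** Assume that $|\sigma\xi|\le\omega/4$, that both solvers succeed, and that the conclusions of Lemmas 6 and 7 hold. Then line 2 does not fail.

On $G\cap B(0,r(G))$, the maximum of the rows represented in line 3 is at least

$$\min_Gf-\varepsilon'\ge f(y_1)-2\varepsilon'\ge f(y_1)-\rho^2.$$

So Lemma 5 applies. Since $\varepsilon'|y_1|\le\rho$, line 4 keeps every such row of slack at most $\rho$, and keeps only rows of slack at most $3\rho$. By (10), the kept rows are within $12\theta\rho$ of $W'$. Each returned vector is therefore within $\varepsilon'+12\theta\rho\le\omega$ of its row. □

The two subproblems can themselves be solved by RSC. This gives our main result.

*Theorem 2 (Arbitrary polytopes):* For every $\alpha>1+1/\sqrt2$ there is a constant $C$ with the following property. Given $\varepsilon,\delta\in(0,1)$, a randomized algorithm finds, with probability at least $1-\delta$, a feasible point of (1) within $\varepsilon$ of optimal. It uses at most

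$$C\,n^\alpha\ln^C\frac{2mR}{\varepsilon\delta}$$

calls, each of dimension at most $60\ln(2m)$. In particular, one may take $\alpha=1.71$.

**Proof.** Define $\alpha_0=2$ and $\alpha_j=2-1/(2\alpha_{j-1})$. The sequence $2,\frac74,\frac{12}7,\frac{41}{24},\dots$ decreases to $1+1/\sqrt2$. We show by induction on $j$ that an $\varepsilon$-solution of any $(W,H)$ with $\dim W=N$ can be found, with probability at least $1-\delta$, using

$$O\big(N^{\alpha_j}\Lambda^{C_j}\big)\ \text{ calls},\qquad\Lambda\doteq\ln\frac{2Nm\,r(H)}{\varepsilon\delta}.$$

The constants depend only on $j$. The case $j=0$ is Lemma 2.

For $j\ge1$, run RSC with $a=\lceil N^{1/(2\alpha_{j-1})}\rceil$. By Theorem 1, $S=O(N\Lambda/a)$ steps suffice with probability at least $1-\delta/2$. Implement each step by Algorithm 3 with failure level $\delta/(10S)$, using the solver of level $j-1$. The total failure probability is at most $\delta$.

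The logarithms of $D$, $\theta$, $1/\rho$, $1/\varepsilon'$ and $S/\delta$ are all $O(\Lambda)$. The subproblems thus have dimension $O(a^2\Lambda^2)$, and each costs $a^{2\alpha_{j-1}}\Lambda^{O(1)}=N\Lambda^{O(1)}$ calls. Lemma 7 costs $O(N\Lambda)$ calls. The total is $(N^2/a)\Lambda^{O(1)}$, which completes the induction.

Finally, choose $j$ with $\alpha_j\le\alpha$ and apply the reduction of Section II. □

### C. Planar sections

For $0<\gamma\le1$, say that the rows are in *$\gamma$-general position* if every matrix formed by at most $n/2$ of them has smallest singular value at least $\gamma$.

*Remark 1 (Perturbed rows):* Suppose the rows are independent spherical Gaussian vectors, with arbitrary means and coordinate standard deviations at least $\varsigma$. A given row lies within $\varsigma/m^2$ of the span of $\lfloor n/2\rfloor-1$ given other rows with probability at most $m^{-n}$. There are at most $m^{n/2}$ such choices. Hence $\gamma$-general position holds with $\gamma=\varsigma/(m^2\sqrt n)$, with probability at least $1-m^{-n/2}$.

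In general position, witnesses for all the required rows can be placed on a single line. One planar call then reads a coordinate of every one of these rows.

*Theorem 3 (Planar sections):* Suppose the rows are in $\gamma$-general position for a known $\gamma$. Given $\varepsilon,\delta\in(0,1)$, a randomized algorithm finds, with probability at least $1-\delta$, a feasible point of (1) within $\varepsilon$ of optimal. It uses at most $Cn^{7/4}\Lambda^C$ calls of dimension two, where $\Lambda=\ln(2mR/(\gamma\varepsilon\delta))$ and $C$ is an absolute constant.

**Proof.** Run RSC with $W=\mathbb R^n$ and $a=\lceil n^{1/4}\rceil$. Then $d=O(\sqrt n\Lambda)$, and $S=O(n^{3/4}\Lambda)$ steps suffice. It remains to implement $\mathsf{SUB}$ with $n\Lambda^{O(1)}$ planar calls. We use the notation of Section V-A, with $\delta$ replaced from now on by a sufficiently small constant multiple of $\delta/S$.

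*a) Few rows are near.* Put $\rho_1=\gamma/(3\theta)$ and $q=q(\rho_1)=O(\sqrt n\Lambda^2)$. If $q>n/2$, then $n=O(\Lambda^4)$ and Lemma 2 already proves the theorem. So assume $q\le n/2$.

Call a row *near* if $\Delta_i\le\rho_1$. Any $q$ near rows would form a $\rho_1$-chain, because the distances in (9) are at least $\gamma>2\theta\rho_1$. By Lemma 6, we may assume that every $y_1\in G$ satisfying (8) has fewer than $q$ near rows.

*b) A space for solving equations.* Draw an $n\times p$ standard Gaussian matrix $\Psi$, with $p$ a sufficiently large multiple of $q\Lambda$. Apply (4) to the unit spheres of the spans of at most $q$ rows, and apply Markov's inequality to $\|\Psi\|_F^2$. With probability at least $1-2\delta$, any $q$ or fewer of the vectors $\Psi^\top g_i$ form a matrix with smallest singular value at least $\gamma$, and $\|\Psi\|\le K\doteq\sqrt{np/\delta}$.

Consequently, any system $g_i^\top u=\beta_i$ involving at most $q$ distinct rows has a solution with $|u|\le K|\beta|/\gamma$. This solution can be computed from the vectors $\Psi^\top g_i$. Reading one such vector from a witness costs $p$ calls.

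*c) The required rows.* Put $\rho=\min\{\omega/(8D),\ \gamma\rho_1/(20K\sqrt q)\}$. Use Algorithm 1 to find a $\rho^2$-solution of $(\operatorname{span}G,G)$, with point $y_1$. Keep the listed rows of slack at most $\rho$, read their vectors $\Psi^\top g_i$, and remove repetitions. Relabel these rows $g_1,\dots,g_b$, where $b<q$. By Lemma 5, it suffices to read them in full.

*d) Collinear witnesses.* Maintain a set $J$ of other near rows, initially empty. Let $\tau_j=j/b$. By b), we can find $u_0,u_1$ with

$$g_j^\top u_0=\Delta_j+\rho(2-\tau_j^2),\quad g_j^\top u_1=2\rho\tau_j\quad(j\le b),\qquad g_i^\top u_0=g_i^\top u_1=0\quad(i\in J),$$

and $|u_0|+|u_1|\le5\rho K\sqrt q/\gamma\le\rho_1/4$. At the point $x_j=y_1+u_0+\tau_ju_1$, each row $i\le b$ takes the value

$$f(y_1)+\rho\big(2+\tau_j^2-(\tau_i-\tau_j)^2\big).$$

Rows in $J$, and rows that are not near, take values at most $f(y_1)$. Thus at $x_j$, row $j$ exceeds all the other rows just mentioned by at least $\rho/q^2$.

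Draw $\zeta$ uniformly from the ball of radius $\rho_2=\rho/(4q^2)$. For each $j$, compare $f(x_j+\zeta)$ with $g_j^\top(x_j+\zeta)$. This takes $2b$ calls, using the witnesses from Algorithm 1. If the two values differ for some $j$, then almost surely $x_j+\zeta$ is a witness of a new near row. Add that row to $J$, read its vector $\Psi^\top g_i$, and repeat d). After at most $q$ attempts, row $j$ attains $f(x_j+\zeta)$ for every $j\le b$.

*e) Reading the rows together.* Distinct rows are at least $\gamma$ apart, and each one-dimensional marginal of $\zeta$ has density at most $\sqrt n/\rho_2$. Put $\nu=\delta\gamma\rho_2/(4q^2m^2\sqrt n)$. By a union bound over attempts, points and pairs of rows, with probability at least $1-\delta$ any two rows differ by more than $2\nu$ at each $x_j+\zeta$. Then, for every coordinate vector $e_l$,

$$f(x_j+\zeta+\nu e_l)-f(x_j+\zeta)=\nu\,g_j^\top e_l,\qquad j=1,\dots,b.$$

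For fixed $l$, the single planar call $V=[\,y_1+u_0+\zeta+\nu e_l\ \ \ u_1\,]$ gives all $b$ new values of $f$. Hence $n$ calls reveal $g_1,\dots,g_b$ exactly.

Parts c) and d) cost $d^2\Lambda^{O(1)}=n\Lambda^{O(1)}$ calls, and part e) costs $n$. □

## VI. COMPARISON WITH THE ONE-DIMENSIONAL ORACLE

We now show that the second dimension is essential. The proof reduces to estimating a Gaussian mean with little communication, and adapts the information arguments of [1], [2] to exact real answers.

*Theorem 4 (Chords):* Let $n$ be sufficiently large, and let $m=n^2+2n$, $R=n^4$ and $\gamma=n^{-10}$. Suppose a randomized algorithm makes at most $T$ calls of dimension one. Suppose that, on every instance of (1) in $\gamma$-general position, it finds with probability at least $2/3$ a feasible $x$ with $c^\top x\le\frac12\min_{\mathcal X}c^\top x$. Then $T=\Omega(n^2/\ln^4n)$.

The optimal value is at most $-1$, so additive accuracy $1/2$ meets this requirement. By Theorem 3, $\widetilde O(n^{7/4})$ planar calls suffice on the same class.

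**Proof.** *a) The instance.* Let $M=n^2$ and $s^2=200(\ln n)/n$. Draw $\beta\sim\mathcal N(0,s^2I)$ and independent standard Gaussian vectors $w_1,\dots,w_M$, and put $g_i=(\beta+w_i)/n$. Add the $2n$ rows $\pm e_l/n^3$, each perturbed by an independent $\mathcal N(0,n^{-10}I)$ vector. These last rows are disclosed to the algorithm.

Write $\hat\beta=\beta/|\beta|$. With probability $1-O(1/n)$, all of the following hold:

- $B(0,1)\subset\mathcal X\subset B(0,n^4)$, and the disclosed constraints hold on $B(0,n^3/2)$.
- The rows are in $\gamma$-general position.
- $|\beta|\ge10\sqrt{\ln n}$, $|c^\top\hat\beta|\le1/2$, and $|w_i^\top(\hat\beta+c)|\le2\sqrt{6\ln n}$ for all $i$.
- Every unit vector $u$ has $\max_iw_i^\top u\ge1$.

The second property follows from Remark 1. The last follows from the Vapnik–Chervonenkis inequality for halfspaces [15]. The others are Gaussian tail bounds.

On this event, the point $-(n^3/4)(\hat\beta+c)$ is feasible and has cost at most $-n^3/8$. A successful output therefore has $|x|\ge n^3/16$. Any feasible $x$ of this norm satisfies $\beta^\top x/|x|+1\le n/|x|\le1/2$.

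*b) A simulation.* We may assume $T\le n^2$. Add one call to check that the output is feasible. Answer each call, on a line $x_0+\mathbb Rv$, as follows. Start with the interval allowed by the disclosed rows, and visit the other rows in a fresh random order. A row *passes* if it leaves the interval unchanged. Otherwise it *publishes* $g_i^\top x_0$ and $g_i^\top v$, and the interval is updated.

Among any $j$ rows, there are at most two whose individual removal changes the resulting interval. By backwards analysis [13], the $j$th row publishes with probability at most $2/j$. Abort the run at publication number $K=\lceil20(T+1)(1+\ln M)\rceil$. By Markov's inequality, this happens with probability at most $1/10$.

Let $\hat u=x/|x|$ if the run finishes with a feasible $x$ of norm at least $n^3/16$, and let $\hat u=0$ otherwise. By a), for large $n$,

$$-\mathbb E\,\beta^\top\hat u\ge\tfrac12\big(\tfrac23-\tfrac1{10}\big)-o(1)\ge\tfrac14.\tag{11}$$

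The vector $\beta-s^2\sum_iw_i$ is centered, jointly Gaussian with the rows, and uncorrelated with them. It is therefore independent of $\hat u$, and

$$\mathbb E\,\beta^\top\hat u=s^2\,\mathbb E\,\hat u^\top\sum_iw_i.\tag{12}$$

*c) Information in the transcript.* Condition on $\beta$, the disclosed rows, the orders and the algorithm's randomness. Let $Z$ be the transcript of passes and publications, and write $w=(w_1,\dots,w_M)$.

Each message is a function of the past and of one $w_i$, whose index is determined by the past. The $w_i$ thus remain conditionally independent, and each message changes only one of their conditional means. The inner product of two different conditional means is then a martingale starting at zero. Hence

$$\mathbb E\Big|\sum_i\mathbb E[w_i\mid Z]\Big|^2=\mathbb E\big|\mathbb E[w\mid Z]\big|^2.\tag{13}$$

The *pattern* of a run is the set of times at which publications occur. There are at most $Y=((T+1)M+1)^K$ patterns. Fix one, and force the run to follow it regardless of $w$, defining the algorithm arbitrarily on impossible histories.

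This forced run makes at most $2K$ adaptive linear measurements of $w$. Let $w'$ be the projection of $w$ onto their span. Then $|w'|^2$ is stochastically dominated by $\chi^2_{2K}$. Given the measurements, $w-w'$ is standard Gaussian on the orthogonal complement.

Let $\pi$ be the conditional probability, given the measurements, that the true run has the fixed pattern. A standard Gaussian conditioned on an event of probability $\pi$ has mean of squared norm at most $2\ln(1/\pi)$. Thus, when the true run has this pattern,

$$|\mathbb E[w\mid Z]|^2\le|w'|^2+2\ln(1/\pi).$$

Summing over the patterns gives

$$\mathbb E\exp\Big(\tfrac14|\mathbb E[w\mid Z]|^2\Big)\le\sum_{\text{patterns}}\mathbb E\Big[\sqrt\pi\,e^{|w'|^2/4}\Big]\le Y2^K.$$

By Jensen's inequality, (13) is at most $4\ln(Y2^K)=O((T+1)\ln^2n)$. Since $\hat u$ is determined by $Z$ and $|\hat u|\le1$, (11) and (12) imply $1/4\le O(s^2\sqrt{T+1}\,\ln n)$. This is the claimed bound. □

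## VII. CONCLUSIONS

For linear programs, a small increase in the dimension of the boundary oracle changes the exponent of the complexity. Chords require nearly $n^2$ calls. Up to polylogarithmic factors, $n^{7/4}$ planar sections suffice in general position, and $n^{1.71}$ sections of dimension $O(\ln m)$ suffice for every polytope. The gain has two sources: the active constraints of one random section make a cut worth many central cuts, and these constraints can be read together.

The results concern exact oracle calls and do not assert a faster running time. We do not know the optimal exponent, or whether general position can be dropped for planar sections. The proofs use the finiteness of the constraint set, so the extension to general linear matrix inequalities remains open.
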